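# A FEASIBLE TRUST-REGION SQP ALGORITHM WITH GENERIC CONVERGENCE TO LOCAL MINIMIZERS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible trust-region sequential quadratic programming (SQP) algorithm is analyzed for nonlinear programs with twice continuously differentiable data, a bounded level set, and a local error bound on the constraints. For this class, Wright and Tenny proved that each limit point of their method is a Karush-Kuhn-Tucker (KKT) point or violates the Mangasarian-Fromovitz condition. We modify their method and obtain second-order conclusions under the same assumptions on the problem. Apart from an approximate projection onto the feasible set, an iteration needs only linear programs, convex quadratic programs, and eigenvalue computations. With bounded Hessian approximations, every limit point is a KKT point, and it satisfies the weak second-order condition unless two multipliers disagree on the sign of the curvature. For almost every linear perturbation of the objective, with the constraints unchanged, every run satisfying these assumptions converges to a strict local minimizer. The convergence is then R-superlinear if the Hessian approximations are suitably chosen and the subproblems are solved exactly. A variant that solves a nonconvex subproblem globally attains the second-order necessary condition on the whole critical cone, without perturbation of the objective.

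## 1. Introduction

This paper concerns the nonlinear program

$$\min f(z)\ \text{ subject to }\ c(z)=0,\ \ d(z)\le 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $d:\mathbb R^n\to\mathbb R^r$ are twice continuously differentiable. Its feasible set is written $\mathcal F$.

Algorithm FP-SQP of Wright and Tenny [23] computes a step $s$ at $z\in\mathcal F$ from the subproblem

$$\min_s\ \nabla f(z)^Ts+\tfrac12s^THs\ \text{ subject to }\ c(z)+\nabla c(z)^Ts=0,\ \ d(z)+\nabla d(z)^Ts\le0,\ \ \|Ds\|_p\le\Delta, \tag{1.2}$$

and then perturbs $z+s$ to make it feasible. Their main global result [23, Theorem 3.8] assumes a bounded level set, a local error bound, and bounded matrices $H$. It states that every limit point is a KKT point or violates the Mangasarian-Fromovitz constraint qualification (MFCQ). They also assert, without proof, a second-order property of limit points under linear independence, strict complementarity, and asymptotically exact estimates of the multipliers and active set.

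We ask whether a method of this type can be made to reach a *local minimizer* under the problem assumptions of their global theorem alone. We show that it can for almost every member of the family of objectives

$$f_a(z)=f(z)-a^Tz,\qquad a\in\mathbb R^n. \tag{1.3}$$

The constraints are not perturbed, since the purpose of a feasible method is to respect them as given. Their degeneracy therefore persists, and it causes two difficulties.

First, FP-SQP can fail for an open set of objectives. Let $n=1$, $f=0$, $a<0$, and $d(z)=(-z^2,-1-z)$, and start from $z^0=1$ with $H=0$, $D=1$, and $\Delta=1$. All assumptions of [23, Theorem 3.8] hold. The first linearized constraint reads $s\ge -z/2$, so the iterates are $z^k=2^{-k}$. Their limit is an interior point of $\mathcal F=[-1,\infty)$ and is not a KKT point.

Second, degeneracy can hide negative curvature. Let $f=z_1-\frac12z_2^2$, with constraints $0\le z_1\le1$, $-1\le z_2\le1$, and $-z_1^2e^{z_2}\le0$. For every $\|a\|<1$, the point $(0,-a_2)$ is a KKT point for $f_a$ but not a local minimizer. The gradients of its two active constraints span $\mathbb R^2$ at all nearby points with $z_1>0$. A curvature test on their null space detects nothing there, and the sequential second-order condition of [3] holds at this saddle point. MFCQ fails both at the saddle point and at the minimizers.

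We propose Algorithm FPC-SQP (feasibility-perturbed SQP with curvature steps). Under the problem assumptions of [23], with bounded Hessian approximations and a perturbation procedure satisfying (2.9) below, we prove the following.

- Every limit point is a KKT point. It satisfies the weak second-order condition unless two of its multipliers disagree on the sign of the curvature. A more expensive variant attains the second-order necessary condition on the whole critical cone, with no exception (Theorem 3.3).
- For all $a$ outside a null set that does not depend on the starting point, the whole sequence converges to a strict local minimizer of $f_a$ on $\mathcal F$ (Theorem 3.6).
- For the same $a$, with an explicit positive semidefinite choice of $H$ and exact subproblem solutions, the objective values converge Q-superlinearly and the iterates R-superlinearly (Theorem 4.3).

Second-order convergence results for nonlinear programming usually require linear independence, as in Byrd, Schnabel, and Shultz [10], or a constant rank condition; see Andreani, Martínez, and Schuverdt [4] and Gill, Kungurtsev, and Robinson [17]. Andreani, Haeser, Ramos, and Silva [3] unify several such results through the sequential condition just mentioned, which does not exclude the saddle point of our second example. The exception in Theorem 3.3 cannot occur under linear independence or constant rank. Its form is related to the observation of Andreani, Behling, Haeser, and Silva [1] that an Abadie-type condition makes the weak second-order condition hold for all multipliers.

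Spingarn and Rockafellar [22] used Sard's theorem to show that nondegeneracy is generic when both the objective and the constraints are perturbed. Drusvyatskiy, Ioffe, and Lewis [13] treat linear perturbations of semialgebraic functions. Building on this, Davis and Drusvyatskiy [12] show that proximal methods avoid active strict saddle points from *almost every* starting point. Bodard, Ahookhosh, and Patrinos [8] escape such points deterministically, using proximal mappings and partial smoothness. Bolte and Pauwels [9] prove convergence of SQP iterates to a KKT point for tame problems under conditions of Mangasarian-Fromovitz type. We know of no earlier method proved to reach a local minimizer from every starting point for generic objectives when the constraints are merely $C^2$ and satisfy an error bound.

Most components of the algorithm are classical. The penalized subproblem and the second-order correction follow Fletcher [15], and the radius is reset as in [16]. Correcting a step of negative curvature goes back to [10]. The multiplier estimate resembles one of Oberlin and Wright [19], and the active-set threshold of Section 4 follows Facchinei, Fischer, and Kanzow [14]. Quadratic models of the constraints, used in our expensive variant, appear in [6, 11]. We do not regard the first-order part of Theorem 3.3 as the contribution, since it is a natural consequence of exact penalization. Related first-order results are known for augmented Lagrangian methods under an error bound [2] and for projected gradient descent on arbitrary closed sets [20].

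Section 2 states the algorithm and shows that it is well defined. Section 3 contains the two global results and Section 4 the rate of convergence. Section 5 discusses limitations, and the genericity lemma is proved in the Appendix.

### 1.1. Optimality Results and Notation

We collect the constraints in $g=(c,-c,d)$, so that $\mathcal F=\{z\mid g(z)\le0\}$. The columns of $\nabla g(z)$ are the gradients $\nabla g_i(z)$, and $g_B$ is the subvector with indices in $B$. The Lagrangian is $\mathcal L(z,y)=f(z)+y^Tg(z)$, and its derivatives are always taken with respect to $z$.

For $z\in\mathcal F$, the active set is $\mathcal A(z)=\{i\mid g_i(z)=0\}$ and the multiplier set is

$$\Lambda(z)=\{y\ge0\mid \nabla\mathcal L(z,y)=0,\ y^Tg(z)=0\}.$$

The point $z$ is a *KKT point* if $\Lambda(z)\ne\emptyset$. At such a point, the critical subspace and the critical cone are

$$S(z)=\{v\mid\nabla g_i(z)^Tv=0,\ i\in\mathcal A(z)\},$$

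$$C(z)=\{v\mid\nabla f(z)^Tv\le0,\ \ \nabla g_i(z)^Tv\le0,\ i\in\mathcal A(z)\}.$$

Since $\nabla f(z)$ is orthogonal to $S(z)$, we have $S(z)\subset C(z)$. The *weak* second-order condition is

$$\text{there is }y\in\Lambda(z)\text{ with }v^T\nabla^2\mathcal L(z,y)v\ge0\text{ for all }v\in S(z). \tag{1.4}$$

The second-order necessary condition on the critical cone is

$$\text{for each }v\in C(z)\text{ there is }y\in\Lambda(z)\text{ with }v^T\nabla^2\mathcal L(z,y)v\ge0. \tag{1.5}$$

Under MFCQ, local minimizers satisfy (1.5) [7] but need not satisfy (1.4) [5]. A theorem that concludes (1.4) must therefore allow an exception.

We call $z$ *discordant* if there are $v\in S(z)$ and $y^0,y^1\in\Lambda(z)$ with

$$v^T\nabla^2\mathcal L(z,y^0)v<0\le v^T\nabla^2\mathcal L(z,y^1)v. \tag{1.6}$$

This is impossible if the multipliers of the original form (1.1) are unique. It is also impossible if the family of active gradients has constant rank near $z$. In that case each $v\in S(z)$ is the velocity of a $C^2$ curve on which all active constraints vanish, and both quadratic forms in (1.6) equal the second derivative of $f$ along this curve.

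Unmarked norms are Euclidean. For a vector $\xi$ we put $\omega(\xi)=\max\{0,\max_i\xi_i\}$, so that $\omega(g(z))$ measures infeasibility.

## 2. The Algorithm

For a penalty parameter $\pi>0$, define

$$Y=\{y\ge0\mid\|y\|_1\le\pi\},\qquad \Phi(x)=f(x)+\pi\omega(g(x))=\max_{y\in Y}\mathcal L(x,y). \tag{2.1}$$

The value $\Phi(x)$ serves as an upper estimate of the objective after $x$ has been made feasible. At the feasible iterate $z^k$, let

$$\ell_k(s)=\nabla f(z^k)^Ts+\pi\omega\big(g(z^k)+\nabla g(z^k)^Ts\big). \tag{2.2}$$

This function is convex and $\ell_k(0)=0$. Linear programming duality gives

$$\chi_k\stackrel{\rm def}{=}-\min_{\|s\|_\infty\le1}\ell_k(s)=\min_{y\in Y}\big\{\|\nabla\mathcal L(z^k,y)\|_1-y^Tg(z^k)\big\}. \tag{2.3}$$

Let $s^{\rm L}$ and $y^k$ attain the two minima.

The *SQP step* comes from the subproblem

$$\min_s\ q_k(s)\stackrel{\rm def}{=}\ell_k(s)+\tfrac12s^TH_ks\ \text{ subject to }\ \|D_ks\|_p\le\Delta, \tag{2.4}$$

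where $H_k$ is symmetric. For $p=\infty$ and $H_k$ positive semidefinite, this is equivalent to a convex quadratic program. Until Section 4 we require only that $s$ lie in the trust region and satisfy the Cauchy condition

$$q_k(s)\le q_k(ts^{\rm L})\quad\text{for all }t\in[0,1]\text{ with }\|tD_ks^{\rm L}\|_p\le\Delta. \tag{2.5}$$

The *curvature step* has its own radius $\tau_k=2^{-j}\bar\Delta$, where $2^j$ is the largest power of two dividing $k+1$. Thus each radius $2^{-j}\bar\Delta$ recurs with period $2^{j+1}$. Put

$$\Sigma(z,t)=\sum_{i:\ g_i(z)\ge-t}\nabla g_i(z)\nabla g_i(z)^T,\qquad W_k=\nabla^2\mathcal L(z^k,y^k)+\tau_k^{-3}\,\Sigma(z^k,\tau_k). \tag{2.6}$$

The curvature step is $s=\tau_ku$, where $u$ is a unit eigenvector for the least eigenvalue of $W_k$. Because each fixed radius keeps recurring, this test eventually sees the null space of the active gradients at a limit point, even if their rank is larger at every iterate.

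In the *exhaustive variant* of the algorithm, the curvature step is instead a global solution of

$$\min_{\|s\|\le\tau_k}T_k(s)\stackrel{\rm def}{=}\max_{y\in Y}\big\{\mathcal L(z^k,y)+\nabla\mathcal L(z^k,y)^Ts+\tfrac12s^T\nabla^2\mathcal L(z^k,y)s\big\}. \tag{2.7}$$

This variant is needed only for Theorem 3.3(c). Some expense is to be expected there, since verifying (1.5) includes the co-NP-complete problem of testing copositivity [18].

A step $s$ of either kind yields the trial point $x(s)=z^k+s+w$, where the *correction* $w$ solves the linear program

$$\min_w\ \nabla f(z^k)^Tw+\pi\omega\big(g(z^k+s)+\nabla g(z^k)^Tw\big)\ \text{ subject to }\ \|w\|_\infty\le\|s\|^{3/2}. \tag{2.8}$$

Finally, a *perturbation procedure* applied to a point $x$ either fails or returns a point $R(x)\in\mathcal F$.

**ALGORITHM 2.1 (FPC-SQP).** Given $z^0\in\mathcal F$, $\pi=\pi_0>0$, $\bar\Delta>0$, $\eta\in(0,1)$, and $p\in[1,\infty]$, do the following for $k=0,1,2,\dots$.

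1. Solve (2.3) and set $X\leftarrow\{z^k\}$.
2. If $\chi_k>0$, choose $H_k$ and $D_k$, and compute SQP steps $s$ for $\Delta=\bar\Delta,\bar\Delta/2,\bar\Delta/4,\dots$ until
$$f(z^k)-\Phi(x(s))\ge\eta\max\{-q_k(s),\|s\|^3\}.$$
Add this $x(s)$ to $X$.
3. Compute the curvature step $s$. If $f(z^k)-\Phi(x(s))\ge\eta\tau_k^3$, add $x(s)$ to $X$.
4. Let $x^k$ minimize $\Phi$ over $X$. If the perturbation procedure succeeds at $x^k$ and $f(R(x^k))\le\Phi(x^k)$, set $z^{k+1}\leftarrow R(x^k)$. Otherwise set $z^{k+1}\leftarrow z^k$ and $\pi\leftarrow2\pi$.

We omit a stopping test, so the sequence is infinite, though it may become constant. The values $f(z^k)$ are nonincreasing, and all iterates lie in

$$L_0=\{z\in\mathcal F\mid f(z)\le f(z^0)\}.$$

**ASSUMPTION 1.** *There are $\sigma>0$ and $\delta\ge1$ such that $\|H_k\|\le\sigma$ and $\delta^{-1}\|s\|\le\|D_ks\|_p\le\delta\|s\|$ for all $k$ and $s$.*

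In [23] the norm equivalence is required only for steps satisfying the linearized constraints. We require it for all steps because (2.4) allows those constraints to be violated.

**ASSUMPTION 2.** *The set $L_0$ is bounded.*

**ASSUMPTION 3.** *There are $\beta,\kappa>0$ such that, whenever $\operatorname{dist}(x,L_0)\le\beta$, the perturbation procedure succeeds and*

$$\|R(x)-x\|\le\kappa\,\omega(g(x)). \tag{2.9}$$

Assumption 3 of [23] states that $\operatorname{dist}(x,\mathcal F)$ is bounded by a multiple of the infeasibility near each point of $L_0$. By compactness, one such bound holds on a uniform neighborhood of $L_0$. The projection used in [23, Theorem 2.2] then satisfies (2.9), as does any procedure returning a feasible point within a fixed multiple of the least distance. Our assumptions therefore restrict the problem no more than theirs, although (2.9) asks more of the procedure than their asymptotic exactness condition. The algorithm does not use $\beta$ or $\kappa$.

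### 2.1. Algorithm FPC-SQP is Well Defined

We begin with the effect of the correction.

**LEMMA 2.1.** *Suppose that Assumptions 1 and 2 hold, and fix $\pi$. There is $K>0$ such that, for $z^k\in L_0$ and $\|s\|\le\delta\bar\Delta$,*

$$\Phi(x(s))\le\Phi(z^k+s+w)+K\|s\|^{5/2}\quad\text{whenever }\|w\|\le\|s\|^{3/2}, \tag{2.10}$$

$$\Phi(x(s))\le f(z^k)+q_k(s)+K\|s\|^2. \tag{2.11}$$

*Proof.* The function $\omega$ is Lipschitz continuous, and so are $\nabla f$ and $\nabla g$ on bounded sets. For every $w$ feasible in (2.8), the objective of (2.8) therefore differs from $\Phi(z^k+s+w)-f(z^k+s)$ by

$$O\big((\|s\|+\|w\|)\|w\|\big)=O(\|s\|^{5/2}).$$

Comparing the solution of (2.8) with any other feasible $w$ gives (2.10). Taking $w=0$ and using $\Phi(z^k+s)=f(z^k)+\ell_k(s)+O(\|s\|^2)$ gives (2.11). □

**LEMMA 2.2.** *Suppose that Assumptions 1 and 2 hold, and fix $\pi$. For each $\epsilon>0$ there is $\gamma>0$ such that, if $\chi_k\ge\epsilon$, then Step 2 terminates and $f(z^k)-\Phi(x^k)\ge\gamma$.*

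*Proof.* Convexity of $\ell_k$ gives $q_k(ts^{\rm L})\le-t\chi_k+\frac12\sigma nt^2$ for $t\in[0,1]$. By (2.5),

$$-q_k(s)\ge\tfrac12\chi_k\min\Big\{1,\frac{\Delta}{\delta\sqrt n},\frac{\chi_k}{\sigma n}\Big\}\ge\gamma_1\Delta\qquad\text{for all }\Delta\le\bar\Delta,$$

where $\gamma_1>0$ depends on $\epsilon$ but not on $k$. Since $\|s\|\le\delta\Delta$, (2.11) shows that the test in Step 2 is passed for all $\Delta$ below some $\Delta'>0$ independent of $k$. The loop thus ends with $\Delta\ge\min\{\bar\Delta,\Delta'/2\}$, and we can take $\gamma=\eta\gamma_1\min\{\bar\Delta,\Delta'/2\}$. □

**THEOREM 2.3.** *Suppose that Assumptions 1, 2, and 3 hold. Then every iteration is finite, and $\pi$ is doubled only finitely often.*

*Proof.* The first claim follows from Lemma 2.2. For the second, note that the points $x^k$ lie in a compact set $U$ independent of $\pi$ and satisfy $\Phi(x^k)\le f(z^0)$. Hence

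$$f(x^k)\le f(z^0),\qquad \omega(g(x^k))\le\big(f(z^0)-\min_Uf\big)/\pi.$$

If $\pi\to\infty$, all limit points of $\{x^k\}$ lie in $L_0$, so (2.9) applies for large $k$. Let $K_f$ be a Lipschitz constant for $f$ on a ball containing these points $x^k$ and $R(x^k)$. Then

$$f(R(x^k))\le f(x^k)+K_f\kappa\,\omega(g(x^k))\le\Phi(x^k)$$

once $\pi\ge K_f\kappa$. No further doubling occurs, which is a contradiction. □

This proof does not use the uniformity in $k$ of the bound on $H_k$. It therefore also covers matrices that are bounded for each fixed $\pi$, such as $\nabla^2\mathcal L(z^k,y^k)$, and shows that they are uniformly bounded.

## 3. Global Convergence

From now on, $\pi$, $Y$, and $\Phi$ refer to the final value of the penalty parameter, and $k$ is beyond the last doubling. Thus

$$f(z^{k+1})\le\Phi(x^k)\le f(z^k),\qquad f(z^k)-f(z^{k+1})\to0. \tag{3.1}$$

After two technical lemmas, we describe the limit points for an arbitrary objective in Section 3.2. Section 3.3 treats almost every objective.

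### 3.1. Technical Results

The first lemma shows that curvature steps of every radius are tried, and rejected, very close to each limit point.

**LEMMA 3.1.** *Suppose that Assumptions 1, 2, and 3 hold. Then $\|z^{k+1}-z^k\|\to0$. Moreover, if $\bar z$ is a limit point and $t_j=2^{-j}\bar\Delta$, there are indices $k_j\to\infty$ such that*

$$\tau_{k_j}=t_j,\qquad\|z^{k_j}-\bar z\|\le t_j^3,$$

*and the test in Step 3 fails at iteration $k_j$.*

*Proof.* Either $x^k=z^k$, or $x^k=x(s)$ for a step with $\eta\|s\|^3\le f(z^k)-\Phi(x^k)$. By (3.1), $x^k-z^k\to0$. Hence $\omega(g(x^k))\to0$, and (2.9) gives $z^{k+1}-z^k\to0$.

Fix $j$. As the steps tend to zero, there are infinitely many blocks of $2^{j+1}$ consecutive iterates within distance $t_j^3$ of $\bar z$. Each block contains an index with $\tau_k=t_j$. Passing the test at such an index reduces $f$ by at least $\eta t_j^3$, which can happen only finitely often. □

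The second lemma is the classical construction of a parabolic arc by duality; compare Ben-Tal [7].

**LEMMA 3.2.** *Let $\bar z\in\mathcal F$ with $\Lambda(\bar z)\cap Y\ne\emptyset$, let $v\in C(\bar z)$, and put*

$$Q(v)=\max\{v^T\nabla^2\mathcal L(\bar z,y)v\mid y\in\Lambda(\bar z)\cap Y\}.$$

*There is a vector $w$ such that, whenever $t_j\downarrow0$ and $v_j\to v$ with $v_j-v\in S(\bar z)$,*

$$\Phi(\bar z+t_jv_j+t_j^2w)=f(\bar z)+\tfrac12t_j^2Q(v)+o(t_j^2). \tag{3.2}$$

*Proof.* Let $I=\{i\in\mathcal A(\bar z)\mid\nabla g_i(\bar z)^Tv=0\}$, and let $Y_I$ consist of the elements of $Y$ supported in $I$. For $y\in\Lambda(\bar z)$ we have

$$0\ge\nabla f(\bar z)^Tv=-\sum_iy_i\nabla g_i(\bar z)^Tv\ge0.$$

Hence $\nabla f(\bar z)^Tv=0$, and $y$ is supported in $I$. It follows that

$$\Lambda(\bar z)\cap Y=\{y\in Y_I\mid\nabla\mathcal L(\bar z,y)=0\}.$$

The gradients of $f$ and of the active constraints have the same inner products with $v_j$ as with $v$. For fixed $w$ and large $j$, the constraints outside $I$ are therefore negative at $\bar z+t_jv_j+t_j^2w$. By Taylor's theorem, the left-hand side of (3.2) equals

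$$f(\bar z)+t_j^2\max_{y\in Y_I}\big\{\nabla\mathcal L(\bar z,y)^Tw+\tfrac12v^T\nabla^2\mathcal L(\bar z,y)v\big\}+o(t_j^2).$$

By linear programming duality, the minimum of this maximum over $w$ is attained and equals $\frac12Q(v)$. □

### 3.2. Result I: Second-Order Conditions at All Limit Points

**THEOREM 3.3.** *Suppose that Assumptions 1, 2, and 3 hold, and let $\bar z$ be any limit point of Algorithm FPC-SQP.*

*(a) We have $\chi_k\to0$, and $\Lambda(\bar z)\cap Y\neq\emptyset$. In particular, $\bar z$ is a KKT point.*

*(b) Either $\bar z$ satisfies (1.4) or it is discordant.*

*(c) For the exhaustive variant, $\bar z$ satisfies (1.5).*

*Proof.* (a) Lemma 2.2 and (3.1) give $\chi_k\to0$. Both terms in the last expression of (2.3) are nonnegative. Along any subsequence with $z^k\to\bar z$, every limit point of the bounded sequence $\{y^k\}$ therefore lies in $\Lambda(\bar z)\cap Y$.

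For the remaining parts, take $k_j$ and $t_j$ from Lemma 3.1, and let $s_j$ be the curvature step at iteration $k_j$. Since this step is rejected and $f(z^{k_j})\ge f(\bar z)$, we have

$$\Phi(x(s_j))\ge f(\bar z)-\eta t_j^3. \tag{3.3}$$

(c) Let $v\in C(\bar z)$ with $\|v\|=1/2$. Take $w$ from Lemma 3.2 and put $p_j=\bar z+t_jv+t_j^2w$. For large $j$ we have $\|p_j-z^{k_j}\|\le t_j$. Uniform continuity of the second derivatives gives $T_{k_j}(s)=\Phi(z^{k_j}+s)+o(t_j^2)$, uniformly for $\|s\|\le t_j$. By (2.10) and the optimality of $s_j$ in (2.7),

$$\Phi(x(s_j))\le\Phi(z^{k_j}+s_j)+o(t_j^2)\le\Phi(p_j)+o(t_j^2).$$

Now (3.2) and (3.3) give $Q(v)\ge0$, which proves (1.5).

(b) For the exhaustive variant, the claim follows from (c). Otherwise $s_j=t_ju_j$, where $u_j$ is the chosen eigenvector of $W_{k_j}$. Pass to a subsequence on which $y^{k_j}\to y^0\in\Lambda(\bar z)$.

Suppose that (1.4) fails. There is then a unit vector $v^0\in S(\bar z)$ with

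$$(v^0)^T\nabla^2\mathcal L(\bar z,y^0)v^0=-\alpha<0.$$

Since $\|z^{k_j}-\bar z\|\le t_j^3$, the sum defining $\Sigma(z^{k_j},t_j)$ runs exactly over $\mathcal A(\bar z)$ for large $j$. For these indices $i$ we have $\nabla g_i(z^{k_j})^Tv^0=O(t_j^3)$. Consequently

$$u_j^T\nabla^2\mathcal L(z^{k_j},y^{k_j})u_j+t_j^{-3}\sum_{i\in\mathcal A(\bar z)}\big(\nabla g_i(z^{k_j})^Tu_j\big)^2\le(v^0)^TW_{k_j}v^0=-\alpha+o(1). \tag{3.4}$$

The first term on the left is bounded, so $\nabla g_i(\bar z)^Tu_j=O(t_j^{3/2})$ for all $i\in\mathcal A(\bar z)$. The orthogonal projection $v_j$ of $u_j$ onto $S(\bar z)$ thus satisfies $v_j-u_j=O(t_j^{3/2})$. On a further subsequence, $v_j\to v\in S(\bar z)$, and (3.4) gives

$$v^T\nabla^2\mathcal L(\bar z,y^0)v\le-\alpha. \tag{3.5}$$

Take $w$ from Lemma 3.2 for this $v$, and put $p_j=\bar z+t_jv_j+t_j^2w$. Then $\|p_j-z^{k_j}-s_j\|=O(t_j^2)$, which is at most $\|s_j\|^{3/2}=t_j^{3/2}$ for large $j$. By (2.10) and (3.2),

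$$\Phi(x(s_j))\le f(\bar z)+\tfrac12t_j^2Q(v)+o(t_j^2).$$

Comparison with (3.3) gives $Q(v)\ge0$. Together with (3.5), this shows that $\bar z$ is discordant. □

### 3.3. Result II: Convergence to a Local Minimizer for Almost Every Objective

Perturbing the objective cannot make the active gradients independent. It does ensure that the dependent constraints agree with an independent subset to second order along the critical subspace.

We call a KKT point $z^*$ *essentially nondegenerate for $\pi$* if there is $y^*\in\Lambda(z^*)$, with support $B=\{i\mid y_i^*>0\}$, that has the following properties. Here $S=S(z^*)$ and $H^*=\nabla^2\mathcal L(z^*,y^*)$.

- **(N1)** $\|y^*\|_1<\pi$, and the gradients $\nabla g_i(z^*)$, $i\in B$, are linearly independent.
- **(N2)** For each $i\in\mathcal A(z^*)$ there is a vector $b_i$ such that $\psi_i=g_i-b_i^Tg_B$ satisfies $\nabla\psi_i(z^*)=0$ and $v^T\nabla^2\psi_i(z^*)v=0$ for all $v\in S$.
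- **(N3)** No nonzero $v\in S$ has $H^*v$ orthogonal to $S$.

The set $B$ may be empty. The next lemma, which needs no constraint qualification, is proved in the Appendix.

**LEMMA 3.4.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, depending only on $f$, $c$, $d$, and $\pi_0$, with the following property. Let $a\notin\mathcal N$ and $\pi\in\{\pi_0,2\pi_0,4\pi_0,\dots\}$. Then every KKT point for the objective $f_a$ that has a multiplier with $\|y\|_1\le\pi$ is essentially nondegenerate for $\pi$.*

We record some consequences of the definition. By (N2), $S$ is the null space of $\nabla g_B(z^*)^T$. Let $P$ be the orthogonal projector onto $S$, and put

$$\Gamma(h)=\|h\|^2+\operatorname{dist}(h,S).$$

For any symmetric matrix $A$,

$$|h^TAh-(Ph)^TA(Ph)|\le2\|A\|\,\|h\|\operatorname{dist}(h,S), \tag{3.6}$$

and for bounded $A$ the right-hand side is $o(\Gamma(h))$ as $h\to0$.

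Next, define

$$E(\xi)=\pi\omega(\xi)-(y^*)^T\xi=(\pi-\|y^*\|_1)\,\omega(\xi)+\sum_{i\in B}y_i^*\big(\omega(\xi)-\xi_i\big).$$

All terms in the last expression are nonnegative, and $|\xi_i|\le\omega(\xi)+(\omega(\xi)-\xi_i)$. By (N1), there are $\epsilon_0,\epsilon_1>0$ such that, for all $\xi$ and $h$,

$$E(\xi)\ge\epsilon_0\|\xi_B\|,\qquad\epsilon_0\|\nabla g_B(z^*)^Th\|\ge\epsilon_1\operatorname{dist}(h,S). \tag{3.7}$$

Finally, for $y\in\Lambda(z^*)$ we have $y^Tg=(\sum_iy_ib_i)^Tg_B+\sum_iy_i\psi_i$, with sums over $\mathcal A(z^*)$. Stationarity and (N1) force $\sum_iy_ib_i=y_B^*$. Hence (N2) gives

$$P\,\nabla^2\mathcal L(z^*,y)\,P=PH^*P\qquad\text{for all }y\in\Lambda(z^*). \tag{3.8}$$

**LEMMA 3.5.** *Suppose that Assumptions 1, 2, and 3 hold, and that a limit point $z^*$ is essentially nondegenerate for the final value of $\pi$. Then $H^*$ is positive definite on $S$, there is $\epsilon_2>0$ such that*

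$$\Phi(z^*+h)-f(z^*)\ge\epsilon_2\Gamma(h)\quad\text{for all sufficiently small }h, \tag{3.9}$$

*and $z^k\to z^*$.*

*Proof.* By (3.8), $z^*$ is not discordant. Theorem 3.3(b) and (3.8) show that $H^*$ is positive semidefinite on $S$. By (N3), there is $\alpha>0$ with $v^TH^*v\ge\alpha\|v\|^2$ on $S$. From (3.6) we obtain

$$h^TH^*h\ge\alpha\|h\|^2-o(\Gamma(h)). \tag{3.10}$$

Write $E=E(g(z^*+h))$. Since $\Phi(z^*+h)=\mathcal L(z^*+h,y^*)+E$, Taylor's theorem and (3.10) give

$$\Phi(z^*+h)-f(z^*)\ge\tfrac12\alpha\|h\|^2+E-o(\Gamma(h)).$$

Moreover $g_B(z^*+h)=\nabla g_B(z^*)^Th+O(\|h\|^2)$, so (3.7) gives $\Gamma(h)=O(\|h\|^2+E)$. This proves (3.9).

All limit points are feasible and have objective value $f(z^*)$. By (3.9), some closed ball about $z^*$ contains no other limit point. If the sequence did not converge to $z^*$, then, because $z^{k+1}-z^k\to0$, infinitely many iterates would lie in a compact annulus about $z^*$ inside this ball. The annulus would contain a limit point, which is impossible. □

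The main result now follows.

**THEOREM 3.6.** *Let $a$ lie outside the null set $\mathcal N$ of Lemma 3.4. Apply Algorithm FPC-SQP to the objective $f_a$ from any $z^0\in\mathcal F$, and suppose that Assumptions 1, 2, and 3 hold for this run. Then the whole sequence $\{z^k\}$ converges to an essentially nondegenerate KKT point $z^*$, and there is $\epsilon_2>0$ such that*

$$f_a(z)\ge f_a(z^*)+\epsilon_2\|z-z^*\|^2\qquad\text{for all }z\in\mathcal F\text{ near }z^*.$$

*Proof.* By Assumption 2, there is a limit point $z^*$. By Theorem 3.3(a), it has a multiplier in $Y$, so it is essentially nondegenerate by Lemma 3.4. The conclusions follow from Lemma 3.5, since $\Phi$ agrees with the objective on $\mathcal F$. □

For instance, suppose that $\mathcal F$ is compact, that the error bound holds near each of its points, and that $R$ is the projection. Then Assumptions 2 and 3 hold for all $a$ and all $z^0\in\mathcal F$.

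## 4. Local Convergence

Throughout this section we assume the hypotheses of Lemma 3.5, which hold in the setting of Theorem 3.6. We write $f$ for the objective being minimized, and put

$$e_k=f(z^k)-f(z^*),\qquad h=z^k-z^*.$$

By (3.9), $\Gamma(h)=O(e_k)$. If some $e_k$ vanishes, then $z^k=z^*$ for all large $k$, so we assume in the proofs that $e_k>0$. Order symbols refer to $k\to\infty$. With a step $s$, which may depend on $k$, we associate

$$h^+=h+s,\qquad\xi=g(z^k)+\nabla g(z^k)^Ts.$$

**LEMMA 4.1.** *Under the hypotheses of Lemma 3.5, any steps $s\to0$ satisfy*

$$\ell_k(s)+\tfrac12s^TH^*s+e_k=\tfrac12(h^+)^TH^*h^++E(\xi)+o(e_k+\|h^+\|^2). \tag{4.1}$$

*There are steps $\hat s$ with $\Gamma(\hat s)=O(e_k)$ and*

$$\ell_k(\hat s)+\tfrac12\hat s^TH^*\hat s=-e_k+o(e_k). \tag{4.2}$$

*Moreover, $\chi_k\ge e_k/2$ for all large $k$.*

*Proof.* The definition of $E$ gives $\ell_k(s)=(y^*)^Tg(z^k)+\nabla\mathcal L(z^k,y^*)^Ts+E(\xi)$. Taylor's theorem gives

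$$(y^*)^Tg(z^k)=\mathcal L(z^k,y^*)-f(z^k)=-e_k+\tfrac12h^TH^*h+o(\|h\|^2)$$

and $\nabla\mathcal L(z^k,y^*)=H^*h+o(\|h\|)$. Since $\|h\|^2+\|h\|\|s\|=O(e_k+\|h^+\|^2)$, we obtain (4.1).

We have $g_B(z^k)-\nabla g_B(z^k)^Th=O(\|h\|^2)$. By (N1), there is a step $\hat s=-h+O(\|h\|^2)$ for which $\xi_B=0$, and it satisfies $\Gamma(\hat s)=O(e_k)$. For this step and each $i\in\mathcal A(z^*)$, (N2) and (3.6) give

$$\xi_i=\psi_i(z^k)+\nabla\psi_i(z^k)^T\hat s=-\tfrac12h^T\nabla^2\psi_i(z^*)h+o(\|h\|^2)=o(e_k).$$

The other components of $\xi$ are negative for large $k$. Hence $E(\xi)=o(e_k)$, and (4.2) follows from (4.1).

Finally, (3.10) gives $\hat s^TH^*\hat s\ge-o(e_k)$. By (2.3) and (4.2), $\chi_k\ge-\ell_k(\hat s)\ge e_k-o(e_k)$. □

For fast convergence, $H_k$ needs to be accurate only on $S$:

$$P(H_k-H^*)P\to0. \tag{4.3}$$

By (3.8), the choice $H_k=\nabla^2\mathcal L(z^k,y^k)$ has this property. So does the following choice, which makes every subproblem (2.4) convex. When $\chi_k>0$, set

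$$\nu_k=\chi_k^{1/4},\qquad P_k=\big(I+\nu_k^{-1}\Sigma(z^k,\nu_k)\big)^{-1},\qquad H_k=\big[P_k\nabla^2\mathcal L(z^k,y^k)P_k\big]_+, \tag{4.4}$$

where $[\,\cdot\,]_+$ replaces negative eigenvalues by zero. Since $\|P_k\|\le1$, these matrices are bounded by the remark after Theorem 2.3.

**LEMMA 4.2.** *Under the hypotheses of Lemma 3.5, if $e_k>0$ for all $k$, the matrices (4.4) satisfy (4.3).*

*Proof.* We have $\nu_k\to0$ by Theorem 3.3(a), and $\|h\|=O(\nu_k^2)$ by Lemma 4.1. For large $k$, the sum defining $\Sigma(z^k,\nu_k)$ thus runs exactly over $\mathcal A(z^*)$. Put $\Sigma^*=\Sigma(z^*,0)$, whose null space is $S$. Then

$$\|P_k-(I+\nu_k^{-1}\Sigma^*)^{-1}\|\le\nu_k^{-1}\|\Sigma(z^k,\nu_k)-\Sigma^*\|=O(\nu_k),$$

so $P_k\to P$. All limit points of $\{y^k\}$ lie in $\Lambda(z^*)$. By (3.8), the matrix in brackets in (4.4) converges to $PH^*P$. This limit is positive semidefinite, so $H_k\to PH^*P$ as well. □

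**THEOREM 4.3.** *Suppose that the hypotheses of Lemma 3.5 hold, that the SQP steps are global solutions of (2.4), and that $H_k$ is given by (4.4) or otherwise satisfies (4.3). Then either $z^k=z^*$ for all large $k$, or*

$$e_{k+1}=o(e_k),\qquad\|z^k-z^*\|=O(\sqrt{e_k}).$$

*The number of radii tried in Step 2 is bounded independently of $k$.*

*Proof.* Fix a radius $\Delta^*=2^{-J}\bar\Delta$ with $\sigma\delta\Delta^*<\epsilon_1$. We first show that solutions $s$ of (2.4) with this radius tend to zero. Let $(\bar s,\bar H)$ be a limit point of $(s,H_k)$. Passing to the limit in $q_k(s)\le0$, and using (3.6), (3.7), and (4.3), we get

$$0\ge E\big(g(z^*)+\nabla g(z^*)^T\bar s\big)+\tfrac12\bar s^T\bar H\bar s\ge(\epsilon_1-\sigma\|\bar s\|)\operatorname{dist}(\bar s,S)+\tfrac12\alpha\|P\bar s\|^2.$$

Since $\|\bar s\|\le\delta\Delta^*$, it follows that $\bar s=0$.

Now consider any solutions $s\to0$ of (2.4) with radii at least $\Delta^*$. By (3.6) and (4.3), $s^T(H_k-H^*)s=o(\Gamma(s))$, and the same holds for $\hat s$. The step $\hat s$ lies in the trust region for large $k$, so (4.2) gives

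$$q_k(s)\le q_k(\hat s)=-e_k+o(e_k). \tag{4.5}$$

For a lower bound, note that $\xi_B=\nabla g_B(z^*)^Th^++O(\|h\|^2+\|h\|\|s\|)$. By (3.7),

$$\Gamma(h^+)+\Gamma(s)=O\big(e_k+\|h^+\|^2+E(\xi)\big). \tag{4.6}$$

Combining (4.1), (3.10), and (4.6), we obtain

$$q_k(s)+e_k\ge\tfrac12\alpha\|h^+\|^2+E(\xi)-o\big(e_k+\|h^+\|^2+E(\xi)\big).$$

Together with (4.5) and (4.6), this yields

$$\|h^+\|^2=o(e_k),\quad q_k(s)=-e_k+o(e_k),\quad\|s\|^2=O(e_k),\quad\operatorname{dist}(h^+,S)=O(e_k). \tag{4.7}$$

We claim that

$$\Phi(x(s))\le f(z^*)+o(e_k). \tag{4.8}$$

If $\operatorname{dist}(h^+,S)>\|s\|^{3/2}$, then $\|s\|^2=O(e_k^{4/3})$, and (4.8) follows from (2.11) and (4.7). Otherwise, (2.10) gives

$$\Phi(x(s))\le\Phi(z^*+Ph^+)+O(e_k^{5/4}).$$

The gradients of $f$ and of all active constraints at $z^*$ are orthogonal to $S$. Hence $\Phi(z^*+Ph^+)=f(z^*)+O(\|h^+\|^2)$, and (4.8) again follows from (4.7).

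By (4.7), (4.8), and $\eta<1$, these steps pass the test in Step 2 for large $k$. In particular, the loop in Step 2, which is entered because $\chi_k\ge e_k/2>0$, ends at a radius of at least $\Delta^*$. The step it accepts satisfies $\eta\|s\|^3\le e_k-e_{k+1}$ and so tends to zero. Thus (4.8) applies to that step, and

$$f(z^{k+1})\le\Phi(x^k)\le\Phi(x(s))\le f(z^*)+o(e_k).$$

The bound on $\|z^k-z^*\|$ follows from (3.9). □

## 5. Conclusions

Under the problem assumptions of Wright and Tenny, a modified feasible SQP method converges to a strict local minimizer for almost every linear perturbation of the objective. For an arbitrary objective, its limit points are KKT points that satisfy the weak second-order condition unless they are discordant. The first example in Section 1 shows that neither statement holds for the original algorithm.

The analysis has several limits. It assumes bounded Hessian approximations and does not cover the linearly growing ones of [23, Theorem 3.6]. As in [23], the cost of restoring feasibility is left to the application. We give no bound on the number of iterations needed to leave a saddle point. Finally, Q-superlinear convergence is established for the objective values, and only R-superlinear convergence for the iterates.

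## Appendix A. Generic Nondegeneracy with Fixed Constraints

We prove Lemma 3.4 by applying the Sard argument of Spingarn and Rockafellar [22] to each independent subset of the constraints, with an extra step for the dependent ones. We use two standard facts about a $C^1$ map from a second countable $n$-dimensional manifold to $\mathbb R^n$. It maps null sets to null sets, and its critical values form a null set [21].

*Proof.* For each subset $B$ of the constraint indices, the set

$$\mathcal M_B=\{z\mid g_B(z)=0,\ \nabla g_B(z)\text{ has full column rank}\}$$

is empty or a $C^2$ manifold of dimension $n-|B|$, with $\mathcal M_\emptyset=\mathbb R^n$. On the $n$-dimensional manifold $\mathcal M_B\times\mathbb R^{|B|}$, define the $C^1$ map

$$\Psi_B(z,y_B)=\nabla f(z)+\nabla g_B(z)y_B.$$

Call $(z,y_B)$ *exceptional* if at least one of the following holds.

1. It is a critical point of $\Psi_B$.
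2. $\sum_{i\in B}y_i=2^j\pi_0$ for some integer $j\ge0$.
3. For some constraint $g_i$, the restriction of $g_i$ to $\mathcal M_B$ vanishes at $z$, but its first and second derivatives in local coordinates do not all vanish there.

The points of the second kind form a null set. So do those of the third kind. Indeed, let $\varphi$ be the $C^2$ function representing $g_i$ in a chart. Such a point $z$ lies in $\{\varphi=0,\ \nabla\varphi\ne0\}$ or in one of the sets $\{\partial_l\varphi=0,\ \nabla\partial_l\varphi\ne0\}$. Each of these is empty or a $C^1$ hypersurface, and countably many charts cover $\mathcal M_B$.

Let $\mathcal N$ be the union, over the finitely many sets $B$, of the images under $\Psi_B$ of the exceptional points. By the two facts above, $\mathcal N$ is a null set.

Now take $a\notin\mathcal N$, and let $z^*$ be a KKT point for $f_a$ that has a multiplier with $\|y\|_1\le\pi$. The linear program $\min\{\sum_iy_i\mid y\in\Lambda(z^*)\}$ has a basic optimal solution $y^*$. The gradients indexed by its support $B$ are linearly independent. Hence $z^*\in\mathcal M_B$ and $\Psi_B(z^*,y_B^*)=a$, so $(z^*,y_B^*)$ is not exceptional.

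Since $\|y^*\|_1\le\pi$ and the point is not of the second kind, (N1) holds.

Let $i\in\mathcal A(z^*)$. Since the point is not of the third kind, $\nabla g_i(z^*)$ is orthogonal to the tangent space of $\mathcal M_B$ at $z^*$. This tangent space therefore equals $S$, and $\nabla g_i(z^*)=\nabla g_B(z^*)b_i$ for some $b_i$. The function $\psi_i=g_i-b_i^Tg_B$ has zero gradient at $z^*$ and agrees with $g_i$ on $\mathcal M_B$. Along a $C^2$ curve in $\mathcal M_B$ through $z^*$ with velocity $v\in S$, the second derivative of $g_i$ is thus $v^T\nabla^2\psi_i(z^*)v$. This derivative vanishes, again because the point is not of the third kind. Hence (N2) holds.

Finally, the derivative of $\Psi_B$ at $(z^*,y_B^*)$ maps $(v,u)\in S\times\mathbb R^{|B|}$ to $H^*v+\nabla g_B(z^*)u$. It is injective because the point is not critical. The range of $\nabla g_B(z^*)$ is the orthogonal complement of $S$, so (N3) follows. □
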